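# Max–Min Designs Need Superexponentially Many Points to Become Uniform on the Linear Pareto Front

Claude

*Autonomous unpublished manuscript*

## Abstract

UMOEA/D (Zhang et al., 2024a) seeks uniform Pareto objectives by maximizing their smallest pairwise distance. We study how far the guarantees for this criterion can be improved as the number $m$ of objectives grows. All results concern the linear Pareto front.

We construct a convex set that carries a $1-o(1)$ fraction of the front, but at most a $1/m$ fraction of any max–min design of size $N\le(c\sqrt m/\log m)^{m-1}$. Conversely, $(Cm^{3/2}/\varepsilon)^{m-1}$ points give error at most $\varepsilon$ on every closed convex set. Uniformity therefore begins at $N=m^{\Theta(m)}$.

We also solve the max–min problem exactly on long ranges of $N$. For fixed non-integer $\alpha>1$ and large $m$, the optimal separation of $\lfloor m^\alpha\rfloor$ points equals $(2\lfloor\alpha\rfloor)^{-1/2}$. The strict monotonicity assumed in the finite-size guarantee of UMOEA/D fails on these ranges, and some optimal designs cover the front worse than a single point.

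## 1. Introduction

A multiobjective algorithm represents a Pareto front (PF) by a finite population. Zhang et al. (2024a) choose this population by solving the *maximal manifold separation* (MMS) problem, which maximizes the smallest distance between $N$ points of the PF. Write $\delta^*(N)$ for its value. They support this choice with three statements.

- Optimal populations become uniformly distributed as $N\to\infty$ (their Proposition 4.6).
- Every point of the PF is within $\delta^*(N)$ of an optimal population, provided $\delta^*$ is strictly decreasing (Proposition 4.6 and Assumption D.1).
- The generalization error of a Pareto front learning (PFL) model is bounded through the largest Voronoi diameter and the Wasserstein distance to the uniform distribution (Theorem 4.7).

### 1.1 Challenges with many objectives

These statements do not say how large the population must be, or how often the monotonicity assumption holds. We examine both questions on the simplex. Up to scale, it is the PF of the DTLZ1 benchmark. It is a favorable case in the analysis of Zhang et al., since its weight-to-objective function is linear. It is also the space of weights, where the same max–min problem is used to generate weight vectors.

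The difficulty is that optimal packings in high dimension are mostly unknown. A lower bound for uniformity must apply to optimizers that we cannot describe. Testing the monotonicity assumption requires equalities between values of $\delta^*$, which estimates up to constant factors cannot provide.

### 1.2 Our contributions

We prove three results for the linear PF.

1. **Population size.** MMS designs need $m^{(1/2-o(1))m}$ points to be uniform on one explicit convex set, and $m^{(3/2+o(1))m}$ points suffice for all closed convex sets (Theorem 4.1).
2. **Exact separation.** We determine $\delta^*(N)$ on long intervals where it is constant (Theorem 4.2). When $N$ is polynomial in $m$ of large enough degree, we determine it for all but an arbitrarily small fraction of sizes, and the monotonicity assumption fails at these sizes (Theorem 4.4).
3. **Generalization.** If $\log m\ll\log N\ll m$, the Wasserstein distance from every MMS design to the uniform distribution tends to the diameter of the PF. The generalization error can then asymptotically reach its trivial upper bound (Theorem 4.6).

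## 2. Multiobjective preliminaries

The PF is
$$\mathcal T=\Big\{y\in\mathbb R^m_{\ge0}:\ \sum_i y_i=1\Big\},$$
with uniform distribution $\mathcal U$. With the ideal point at the origin, the weight-to-objective function is $h_*(\lambda)=\lambda$. We write $\|\cdot\|$ for the Euclidean norm and $x_A$ for the restriction of $x$ to $A\subset[m]$. Logarithms are natural.

A **design** is a finite set $Y\subset\mathcal T$. Its separation $\delta(Y)$ is its smallest pairwise distance, and its **fill distance** is $\max_{y\in\mathcal T}\operatorname{dist}(y,Y)$. An **MMS design** attains
$$\delta^*(N)=\max_{|Y|=N}\delta(Y),\qquad N\ge2.$$
A set is *strictly $\delta$-separated* if all its distances exceed $\delta$. Thus $\delta^*(N)\le\delta$ exactly when every strictly $\delta$-separated design has fewer than $N$ points.

A **$(t,k)$-packing** is a family of $k$-subsets of $[m]$, called blocks, in which every $t$-subset lies in at most one block. Put
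$$M(t,k)=\binom mt\Big/\binom kt,\qquad s(t,k)=\frac{\sqrt{2(k-t+1)}}{k}.$$
The block centroids $u_S=\mathbf 1_S/|S|$ have separation at least $s(t,k)$. For fixed $t\ge2$, this quantity increases up to $k=2t-2$, where it equals $(2t-2)^{-1/2}$, and then decreases.

Let $D(t,k)$ be the largest size of a $(t,k)$-packing. Greedy selection and double counting give
$$\binom mt\Big/\binom kt^2\le D(t,k)\le M(t,k).\tag{1}$$
For fixed $t\le k$, Rödl (1985) proved that $D(t,k)=(1-o(1))M(t,k)$ as $m\to\infty$. A packing of size exactly $M(t,k)$ is a **Steiner system** $S(t,k,m)$. These exist for all large $m$ satisfying the divisibility conditions (Keevash, 2014).

## 3. Related work

Two lines of work are closest to ours. One studies uniformity on a fixed set, and the other studies packings in growing dimension.

### 3.1 Uniformity of best packings

Borodachov, Hardin and Saff (2007) proved equidistribution of best packings on a fixed rectifiable set of positive measure. Bondarenko, Hardin and Saff (2014) showed that *some* best packing always has fill distance at most its separation. They also gave best packings of the Cantor set for which the ratio is unbounded, and suggested that $\delta^*(N)=\delta^*(N+1)$ should be rare, at least on spheres.

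Zhang et al. (2024b) develop separation as a surrogate for fill distance on PFs. The attraction of distance-based designs to the boundary is familiar in experimental design; see Pronzato and Zhigljavsky (2023). Theorem 4.1 quantifies how long this effect persists for global optimizers.

### 3.2 Packings in growing dimension

Rankin (1955) showed that the optimal separation on the unit sphere of $\mathbb R^m$ is $\sqrt2$ for $m+2\le N\le2m$. Böröczky and Wintsche (2000) solved the problem for up to $2m+1$ points in the cross-polytope.

For larger $N$, the closest results we know concern the entropy numbers of $\ell_1^m\to\ell_2^m$. Schütt (1984) determined these up to constant factors; see the survey of Kossaczká and Vybíral (2018). We take from that literature the use of the largest coordinates for upper bounds and of constant-weight codes for lower bounds. Our contribution is to make the two bounds equal on the simplex.

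## 4. The limits of MMS designs

### 4.1 Population size needed for uniformity

Let $K=\log m$ and define the closed convex set
$$\mathcal B_m=\Big\{y\in\mathcal T:\ \|y\|\le\frac2{\sqrt m},\quad \max_i y_i\le\frac{4K}m,\quad \sum_i(\eta-y_i)_+^2\le Km^2\eta^3\ \text{ for all }\eta>0\Big\}.$$
It depends on neither $N$ nor the design.

**Theorem 4.1 (Onset of uniformity).** There are absolute constants $c,C>0$ with the following properties.

(a) $\mathcal U(\mathcal B_m)\to1$. However, for large $m$ and $2\le N\le(c\sqrt m/\log m)^{m-1}$, every $N$-point design with $\delta(Y)\ge(1-1/m)\delta^*(N)$ satisfies
$$|Y\cap\mathcal B_m|\le N/m.$$

(b) For all $m,N\ge2$, every $N$-point MMS design and every closed convex $\mathcal C\subset\mathcal T$ satisfy
$$\left|\frac{|Y\cap\mathcal C|}{N}-\mathcal U(\mathcal C)\right|\le Cm^{3/2}N^{-1/(m-1)}.$$

A single random point lies in $\mathcal B_m$ with probability tending to one. An MMS design needs $m^{\Theta(m)}$ points before half of them do.

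The idea for (a) is that points of $\mathcal B_m$ can give up some coordinate mass while moving further apart. The released mass can be placed on any of the $m$ coordinates. This produces $m$ separated copies of $Y\cap\mathcal B_m$, and optimality bounds their total size. The proof is in Appendix B.1.

### 4.2 Exact optimal separation

For $1\le j\le m/2$, let $L_j=(j+1)\binom{2j-1}{j}\binom mj$.

**Theorem 4.2 (Intervals of constant separation).** If $L_j<N\le D(j+1,2j)$, then
$$\delta^*(N)=\frac1{\sqrt{2j}}.$$
Every MMS design of such a size consists of the centroids of a $(j+1,2j)$-packing and at most $2L_j$ other points. In particular, for fixed non-integer $\alpha>1$ and large $m$,
$$\delta^*(\lfloor m^\alpha\rfloor)=(2\lfloor\alpha\rfloor)^{-1/2}.$$

The monotonicity assumption fails along these intervals. The covering conclusion can fail too, by more than any constant factor.

**Corollary 4.3.** For large $m$ and every integer $1\le j\le\frac15\log m$, some MMS design has separation $(2j)^{-1/2}$ and fill distance greater than $1$.

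For comparison, the centroid of $\mathcal T$ alone has fill distance $\sqrt{1-1/m}$.

Theorem 4.2 leaves out sizes near integer powers of $m$. To treat them, define the step function
$$\sigma(x)=\max\{s(t,k):\ 1\le t\le k\le m,\ M(t,k)\ge x\}.$$

**Theorem 4.4 (Polynomial population sizes).** For each $\varepsilon\in(0,1/10)$ there is an integer $\alpha_0$ such that, for every fixed $\alpha_1>\alpha_0$ and all large $m$,
$$\sigma((1+\varepsilon)N)\le\delta^*(N)\le\sigma((1-\varepsilon)N)\qquad(m^{\alpha_0}\le N\le m^{\alpha_1}).$$
In every interval $[X,2X]$ within this range, all but $O(\varepsilon X)$ integers satisfy
$$\delta^*(N)=\delta^*(N+1)=\sigma(N).$$
The implied constant is absolute.

The same proof identifies which Steiner systems are optimal.

**Corollary 4.5.** There is $t_0$ such that, for fixed $k\ge t\ge t_0$ and large $m$, the centroids of a Steiner system $S(t,k,m)$ form an MMS design if and only if $2t-2\sqrt t\le k\le2t-2$.

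The proofs are in Appendices B.2 and B.3.

### 4.3 PFL generalization lower bound

For a model $\tilde h$ taking weights as inputs, let $\mathcal R(\tilde h)$ and $\hat{\mathcal R}(\tilde h)$ be the averages of $\|\tilde h-h_*\|^2$ over $\mathcal U$ and over $Y$. Let $\widetilde Y$ be the empirical distribution of $Y$. As in Zhang et al. (2024a), $\mathcal W_1$ uses the $\ell_1$ distance, in which $\mathcal T$ has diameter $2$.

Whenever $\log m\ll\log N\ll m$, we can choose integers $j\to\infty$ with $j=o(m)$ and $\log N\sim j\log(m/j)$.

**Theorem 4.6.** Let $m\to\infty$ with $N$ and $j$ as above, and put $\tau=(2j)^{-1/2}$. Then $\delta^*(N)\sim\tau$. For any $N$-point designs with $\delta(Y)\sim\delta^*(N)$:

(a) $\mathcal W_1(\mathcal U,\widetilde Y)\to2$.

(b) There is a smooth embedding $\tilde h$ such that $\tilde h-h_*$ is $3$-Lipschitz and bounded by $\tau$, and
$$\mathcal R(\tilde h)-\hat{\mathcal R}(\tilde h)=(1-o(1))\tau^2.$$

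The proof is in Appendix B.4.

*Remark 4.7.* Independent uniform points do better in both respects. Two such points satisfy $\mathbb E\|y-y'\|_1=(2m-2)/(2m-1)$ and $\mathbb E\|y-y'\|^2\le2/m$. Hence $\mathbb E\mathcal W_1<1$ at every sample size. Under the bounds in (b), the squared error is $6\tau$-Lipschitz, so the expected worst-case gap is at most $6\tau\sqrt{2/m}=o(\tau^2)$.

## 5. Examples

The vertices and edge midpoints of $\mathcal T$ have separation $1/\sqrt2$. Combined with the upper bound of Appendix B.2 for $j=1$, this gives
$$\delta^*(N)=1/\sqrt2\qquad\text{for }2m<N\le m(m+1)/2.$$
The effect is therefore visible at ordinary population sizes.

- **Six objectives.** The 15 vertices and edge midpoints of one facet form an MMS design. The opposite vertex is at distance $\sqrt3\,\delta^*(15)$ from it.
- **Fifteen objectives.** The optimal separation is constant for $31\le N\le120$. One optimal 36-point design has seven objectives identically zero.

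## 6. Conclusions and future directions

On the linear PF, the asymptotic uniformity of MMS designs cannot be strengthened to a guarantee for polynomial or exponential population sizes. The covering guarantee for arbitrary optimizers cannot be freed from its monotonicity assumption, even at the cost of a constant independent of $m$.

We do not determine the constant in the exponent of the uniformity threshold, which lies between $1/2$ and $3/2$. We also leave open Corollary 4.5 for small $t$, and the corresponding questions on curved fronts.

## Broader Impact

This work is theoretical. It suggests that separation alone should not be taken as evidence that a many-objective population represents the available trade-offs.

## References

- U. Betke, M. Henk, J. M. Wills. Finite and infinite packings. *J. Reine Angew. Math.*, 1994.
- A. V. Bondarenko, D. P. Hardin, E. B. Saff. Mesh ratios for best-packing and limits of minimal energy configurations. *Acta Math. Hungar.*, 2014.
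- K. Böröczky Jr., G. Wintsche. Sphere packings in the regular crosspolytope. *Ann. Univ. Sci. Budapest.*, 2000.
- S. V. Borodachov, D. P. Hardin, E. B. Saff. Asymptotics of best-packing on rectifiable sets. *Proc. AMS*, 2007.
- H. E. Daniels. The statistical theory of the strength of bundles of threads I. *Proc. Roy. Soc. A*, 1945.
- P. Keevash. The existence of designs. arXiv:1401.3665, 2014.
- M. Kossaczká, J. Vybíral. Entropy numbers of finite-dimensional embeddings. arXiv:1802.00572, 2018.
- L. Pronzato, A. Zhigljavsky. Quasi-uniform designs with optimal and near-optimal uniformity constant. *J. Approx. Theory*, 2023.
- R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 1955.
- V. Rödl. On a packing and covering problem. *European J. Combin.*, 1985.
- C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory*, 1984.
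- X. Zhang, X. Lin, Y. Zhang, Y. Chen, Q. Zhang. UMOEA/D: A multiobjective evolutionary algorithm for uniform Pareto objectives based on decomposition. arXiv:2402.09486, 2024a.
- X. Zhang et al. Gliding over the Pareto front with uniform designs. *NeurIPS*, 2024b.

## A. Set geometry

For nonnegative vectors $x,y$ and any $A\subset[m]$,
$$\|x-y\|^2\le\|x_A-y_A\|^2+\|x_{A^c}\|^2+\|y_{A^c}\|^2.\tag{2}$$
We also use Rankin's bounds. In $\mathbb R^j$, at most $j+1$ vectors have pairwise negative inner products, and at most $2j$ nonzero vectors have pairwise nonpositive inner products.

**Lemma A.1 (Sparse centers).** Let $c$ be supported on a $j$-set $A$, and let $Z$ be a set of nonnegative vectors within distance $r$ of $c$. If $Z$ is strictly $\sqrt2r$-separated, then $|Z|\le j+1$. If $Z$ is $\sqrt2r$-separated, at most $2j$ of its points have $x_A\ne c_A$.

*Proof.* Since $\langle x_{A^c},y_{A^c}\rangle\ge0$,
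$$\|x-y\|^2\le\|x-c\|^2+\|y-c\|^2-2\langle x_A-c_A,\,y_A-c_A\rangle.\tag{3}$$
Apply Rankin's bounds to the vectors $x_A-c_A$. ∎

**Lemma A.2 (Odd rounding).** Let $x\ge0$ have coordinate sum $2j$. Let $A$ index its $j$ largest coordinates, and put $a=\min_{i\in A}x_i$. For $i\in A$, let $c_i$ be the least positive odd integer with $x_i\le c_i+1$. Set $c_i=0$ elsewhere. Then
$$j-\|x-c\|^2=\sum_{i\in A}\big[1-(x_i-c_i)^2-a(2-x_i)\big]+\sum_{i\notin A}x_i(a-x_i),\tag{4}$$
and every summand is nonnegative. At most $\binom{2j-1}j\binom mj$ centers $c$ arise.

*Proof.* The identity follows from $\sum_{i\in A}(2-x_i)=\sum_{i\notin A}x_i$. If $x_i\le2$, the bracket equals $(x_i-a)(2-x_i)\ge0$. If $x_i>2$, it is nonnegative because $|x_i-c_i|\le1$. Outside $A$ we have $x_i\le a$.

Write $c_i=2n_i+1$ on $A$. Then $2n_i<x_i$ whenever $n_i>0$, so $\sum n_i\le j-1$. This leaves $\binom{2j-1}j$ choices for each $A$. ∎

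**Lemma A.3 (Nearly flat vectors).** Let $x\ge0$ have sum $\mu$ and decreasing rearrangement $x_{(1)}\ge x_{(2)}\ge\cdots$. Suppose $a=x_{(i+1)}>0$, and put
$$\phi_i=\sum_{l>i}x_{(l)}^2,\qquad R=\sum_{l\le i}(x_{(l)}-a)+\sum_{l>i}x_{(l)}\Big(1-\frac{x_{(l)}}a\Big),\qquad S=\{l:x_l\ge a/2\}.$$
Then $R\ge0$, $\ \phi_i=a(\mu-ia-R)$, and $\|x-a\mathbf 1_S\|_1\le2R$.

*Proof.* Each term of $R$ is nonnegative, and expanding $R$ gives the identity. For the last claim, use $\min(z,a-z)\le2z(1-z/a)$ for $z\in[0,a]$. ∎

## B. Missing proofs

### B.1 Proof of Theorem 4.1

Identify the affine hull of $\mathcal T$ with $\mathbb R^d$, where $d=m-1$, and let $B$ be the closed unit ball. Since $\operatorname{vol}\mathcal T=\sqrt m/d!$, Stirling's formula gives absolute constants $c_1,C_1>0$ with
$$c_1m^{-1/2}\le(\operatorname{vol}\mathcal T/\operatorname{vol}B)^{1/d}\le C_1m^{-1/2}.\tag{5}$$

**(The measure of $\mathcal B_m$.)** A uniform point can be written $y_i=E_i/\sum_lE_l$ with independent standard exponentials. The law of large numbers and a union bound show that, with probability tending to one,
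$$m/2\le\sum_l E_l\le2m,\qquad m\|y\|^2\le4,\qquad\max_i E_i\le2K.$$
This gives the first two conditions defining $\mathcal B_m$.

Daniels (1945) proved that $m$ independent uniform variables $V_i\in[0,1]$ satisfy $|\{i:V_i\le v\}|\le Kmv$ for all $v\ge0$ with probability $1-1/K$. Take $V_i=1-e^{-E_i}$. On the event above, $V_i\le2my_i$. Hence, with probability tending to one, $|\{i:y_i\le z\}|\le2Km^2z$ for all $z\ge0$. It follows that
$$\sum_i(\eta-y_i)_+^2=\int_0^\eta2(\eta-z)\,|\{i:y_i\le z\}|\,dz\le\tfrac23Km^2\eta^3.$$

**(The lower bound.)** Put $\delta=\delta(Y)$ and $Z=Y\cap\mathcal B_m$. If $N\le m$, then $\delta^*(N)=\sqrt2$. A point of $\mathcal B_m$ is within $\sqrt{1+4/m}<\delta$ of every point of $\mathcal T$, so $Z$ is empty. If $N>m$, we may assume $|Z|\ge2$, and then $\delta\le4/\sqrt m\le1/8$.

Let $\delta_0=6400K/m$. The balls of radius $2\delta_0$ around a maximal $2\delta_0$-separated design cover $\mathcal T$. By (5), this design has at least $(c\sqrt m/K)^d$ points for a suitable $c$. Thus $\delta^*(N)\ge2\delta_0$, and $\delta\ge\delta_0$.

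For $y\in Z$, let $w=y-(4\delta/m)\mathbf 1$, with positive and negative parts $w_+,w_-$. Define
$$p(y)=(1-4\delta)\frac{w_+}{\|w_+\|_1}.$$
Since $\|w_+\|_1=1-4\delta+\|w_-\|_1\ge1/2$, we have $0\le p(y)\le w_+\le y$ and
$$\|p(y)-w_+\|\le2\|w_-\|_1\|y\|\le4\|w_-\|.$$
The third condition defining $\mathcal B_m$, with $\eta=4\delta/m$, now gives
$$\|p(y)-w\|\le5\|w_-\|\le40\sqrt{K\delta^3/m}\le\delta^2/2.\tag{6}$$

Put $\kappa=(1-2\delta)/(1-4\delta)\in[1+2\delta,2]$, and define
$$q(y,i)=\kappa p(y)+2\delta e_i\in\mathcal T\qquad(y\in Z,\ i\in[m]).$$
For $y\ne y'$, (6) yields
$$\|q(y,i)-q(y',i)\|\ge(1+2\delta)(\delta-\delta^2)\ge\delta(1+\delta/2).$$
For $i\ne i'$ and any $y,y'\in Z$, the $i$th coordinates of $q(y,i)$ and $q(y',i')$ differ by at least $2\delta-8K/m\ge3\delta/2$.

These $m|Z|$ points therefore have separation at least
$$\delta(1+\delta/2)>\frac{\delta}{1-1/m}\ge\delta^*(N).$$
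Hence $m|Z|<N$, which proves (a).

**(The upper bound.)** Now let $\delta=\delta^*(N)$. Let $\rho$ be the supremum of the number densities of $\delta$-separated subsets of $\mathbb R^d$ that are $L\mathbb Z^d$-periodic for some positive integer $L$. We claim that
$$\rho\operatorname{vol}\mathcal T\le N,\qquad |Z|\le\rho\operatorname{vol}(Z+\delta B)\tag{7}$$
for every finite $\delta$-separated $Z$.

For the first inequality, dilate such a periodic set $P$ by $1+\varepsilon$. Every translate has fewer than $N$ points in $\mathcal T$. Average over translates, let $\varepsilon\to0$, and take the supremum over $P$.

The second is the averaging argument of Betke, Henk and Wills (1994). Fix an integer $L_0>\operatorname{diam}Z+2\delta$ and put $Z'=Z+L_0\mathbb Z^d$. From a random translate of $P$, delete the points in $Z'+\delta B$, and insert $Z'$. The result is periodic and $\delta$-separated. If $P$ has density $\rho_P$, taking expectations gives
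$$\frac{|Z|}{L_0^d}+\rho_P\Big(1-\frac{\operatorname{vol}(Z+\delta B)}{L_0^d}\Big)\le\rho.$$
Letting $\rho_P\to\rho$ proves (7).

Put $\beta=\operatorname{vol}(\mathcal T+\delta B)/\operatorname{vol}\mathcal T-1$. Steiner's formula and monotonicity of intrinsic volumes give
$$\operatorname{vol}(\mathcal C+\delta B)\le\operatorname{vol}\mathcal C+\beta\operatorname{vol}\mathcal T.$$
The inner parallel set $\mathcal C_\delta=\{x:x+\delta B\subset\mathcal C\}$ satisfies
$$\operatorname{vol}\mathcal C-\operatorname{vol}\mathcal C_\delta\le\delta\operatorname{area}(\partial\mathcal C)\le\delta\operatorname{area}(\partial\mathcal T)\le\beta\operatorname{vol}\mathcal T.$$
Also, $(Y\setminus\mathcal C)+\delta B\subset(\mathcal T+\delta B)\setminus\mathcal C_\delta$. Applying (7) to $Y\cap\mathcal C$ and to $Y\setminus\mathcal C$ bounds the error in (b) by $2\beta$.

Since $\mathcal T$ contains a ball of radius $1/m$, we have $\operatorname{vol}(\mathcal T+rB)\le(1+mr)^d\operatorname{vol}\mathcal T$. Thus $\beta\le e^{m^2\delta}-1$. The balls of radius $\delta/2$ around $Y$ have disjoint interiors, so (5) gives
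$$\frac{\delta}{2+m\delta}\le v:=C_1m^{-1/2}N^{-1/d}.$$
If $m^2v\le1/4$, then $\delta\le4v$ and $\beta\le8m^2v$. Otherwise (b) is trivial for $C\ge4C_1$. ∎

### B.2 Proofs of Theorem 4.2 and Corollary 4.3

Scale $\mathcal T$ by $2j$, so that distance $(2j)^{-1/2}$ becomes $\sqrt{2j}$. Lemma A.2 assigns to each point a center within distance $\sqrt j$. By Lemma A.1, a strictly $\sqrt{2j}$-separated set has at most $j+1$ points per center, and so at most $L_j$ points. Hence $\delta^*(N)\le(2j)^{-1/2}$ for every $N>L_j$. Block centroids attain this value when $N\le D(j+1,2j)$.

Now group the points of an MMS design in this range by their centers. Each group has at most $2j$ points with $x_A\ne c_A$. Suppose $x_A=c_A$ and the group contains another point. Then (3) forces $\|x-c\|^2=j$, so every term of (4) vanishes. On $A$ this says $a(2-c_i)=1$, whence $c_i=a=1$. Outside $A$ it says $x_i\in\{0,1\}$. Thus $x=\mathbf 1_S$ with $|S|=2j$.

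Each group therefore has at most $2j$ points not of this form, for a total of at most $2L_j$. Separation forces any two of the sets $S$ to share at most $j$ elements. The statement about $m^\alpha$ follows from (1) with $j=\lfloor\alpha\rfloor$.

For the corollary, apply (1) on the coordinates $2,\dots,m$. This gives a $(j+1,2j)$-packing of size $N\ge16^{-j}\binom{m-1}{j+1}$. For large $m$ and $j\le\frac15\log m$,
$$\frac N{L_j}\ge\frac{(m-j)(m-j-1)}{m(j+1)^2\,64^j}>1.$$
Its centroids form an MMS design, and all are at distance greater than $1$ from $e_1$. ∎

### B.3 Proofs of Theorem 4.4 and Corollary 4.5

**Proposition B.1.** Let $t$ be larger than an absolute constant, let $m\ge2t$, and suppose $\frac1{2t}\le\delta^2<\frac1{2(t-1)}$. Let $k\ge t$ be the least integer with $s(t,k)>\delta$. Every strictly $\delta$-separated design has at most
$$(1+e^{-t^{1/3}})M(t,k)+O_t(m^{t-1})$$
points.

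*Proof.* Scale by $2t$, and put
$$\Theta=2t^2\delta^2\ge t,\qquad F(n)=\frac{4t^2(n-t+1)}{n^2},\qquad\gamma=10^{-3}.$$
All squared distances exceed $2\Theta$. The integer $k$ is the least $n\ge t$ with $F(n)>\Theta$, so $2t-2\sqrt t<k\le2t-2$. Constants in $O(\cdot)$ without a subscript are absolute.

**(Points with a small tail.)** Write $\phi=\phi_{t-1}$. Group the points with $\phi\le\Theta-\gamma$ by the index set $A$ of their $t-1$ largest coordinates, and by the grid cube of side $\sqrt{\gamma/t}$ containing $x_A$. By (2), two points in one group would have squared distance at most $2\Theta-\gamma$. So there are $O_t(m^{t-1})$ such points.

**(The shape of the other points.)** Apply Lemma A.3 with $i=t-1$. It gives
$$\phi=f(a)-aR,\qquad f(a)=t+a^2-t(a-1)^2.$$
Since $\phi>t-\gamma$, we have $t(a-1)^2+aR<a^2+\gamma$. As $a\le2$, it follows that $a=1+O(t^{-1/2})$ and $R\le1.1$.

Let $n=|S|\ge t$ and $b=2t/n$. From $|na-2t|\le2R$ we get $n=2t+O(\sqrt t)$ and $|a-b|\le2R/n$. Moreover, $f(b)=F(n)$, and $f'=O(\sqrt t)$ between $a$ and $b$. Therefore
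$$\|x-b\mathbf 1_S\|_1\le4R,\qquad\Theta-\gamma<\phi\le F(n)-R/2.\tag{8}$$
We count these points according to $n$.

**(Case 1: $n<k$.)** Here $F(n)\le\Theta$, so $R\le2\gamma$. Let $A$ index the $t-1$ largest coordinates. By (8),
$$\|x-b\mathbf 1_A\|^2\le16R^2+\Theta-R/2\le\Theta.$$
Lemma A.1 allows at most $t$ points for each pair $(A,n)$. This case contributes $O_t(m^{t-1})$ points.

**(Case 2: $k\le n\le k+t^{2/5}$.)** We have $F(k-1)\le\Theta$, and $F'=O(t^{-1/2})$ on $[k-1,n]$. Thus $F(n)\le\Theta+\gamma/2$ for large $t$, and $R\le3\gamma$.

Suppose the sets $S,S'$ of two such points $x,x'$ contain a common $t$-set $A$. Since $|b-b'|=O(t^{-3/5})$, (8) gives
$$\|x_A-x'_A\|\le24\gamma+\sqrt t\,|b-b'|\le1/2.$$
Since $(n-t)b^2=F(n)-b^2$, it also gives
$$\|x_{A^c}\|^2\le F(n)-b^2+8bR+16R^2\le\Theta-1/2,$$
and likewise for $x'$. By (2), this contradicts separation. Each $t$-set therefore lies in the set $S$ of at most one point. This case contributes at most $M(t,k)$ points.

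**(Case 3: $n>k+t^{2/5}$.)** We show that each such point is within $\sqrt t$ of many sparse centers. Take $A$ and $c$ from Lemma A.2 with $j=t$; the value of $a$ is unchanged. Since $R\le1.1$, the $t$ nonzero entries of $c$ equal $1$, except possibly for one entry equal to $3$.

Put $\beta=t^{-1/3}$ and
$$G=\{i:|x_i-a|\le\beta/2\},\qquad G_0=G\cap A,\qquad G_1=G\setminus A,\qquad V=\sum_{i\in G}|x_i-a|.$$
On $G$ we have $|x_i-1|\le\beta$, so (4) gives
$$\|x-c\|^2\le t-(1-\beta)V.\tag{9}$$
Both $A$ and $G$ lie in $S$, and $|S\setminus G|\le4R/\beta$ by Lemma A.3. Hence $|G|=n-O(t^{1/3})$, and both $|G_0|$ and $|G_1|$ equal $t+O(\sqrt t)$.

Let $r=\lfloor(1/2-2\beta)t\rfloor$. Both $r/|G_0|$ and $r/|G_1|$ lie in $[1/2-3\beta,\,1/2-\beta]$. Choose independent uniform $r$-subsets $I\subset G_0$ and $J\subset G_1$, and put $c'=c-\mathbf 1_I+\mathbf 1_J$. Then
$$\|x-c'\|^2-\|x-c\|^2=2\sum_{i\in I\cup J}|x_i-a|.$$
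This nonnegative variable has mean at most $(1-2\beta)V$. By Markov's inequality, it is at most $(1-\beta)V$ with probability at least $\beta$. This also holds when $V=0$.

The entropy estimate gives $\binom gr\ge2^{g(1-4u^2)}/(g+1)$ when $r/g=1/2-u$. By (9), $x$ is therefore within $\sqrt t$ of at least
$$\beta\binom{|G_0|}r\binom{|G_1|}r\ge2^{\,n-O(t^{1/3})}$$
distinct centers $c'$. There are at most $(t+1)\binom mt$ possible centers, and Lemma A.1 allows at most $t+1$ points near each. For large $t$, this case contributes at most
$$(t+1)^2\binom mt\,2^{-k-t^{2/5}+O(t^{1/3})}\le e^{-t^{1/3}}M(t,k)$$
points, where we used $\binom kt\le2^k$. ∎

**Proof of Theorem 4.4.** Let $j=\lceil\alpha_1\rceil$ and $x\in[m^{\alpha_0}/2,\,3m^{\alpha_1}]$. For large $m$, the pair $(j+1,2j)$ shows that $\sigma(x)^2\ge1/(2j)$. Since $s(t,k)^2\le2/k$ and $M(t,k)\le m^t$, every pair attaining $\sigma(x)$ satisfies $\alpha_0\le t\le k\le4j$. Rödl's theorem, applied to these finitely many pairs, gives $\delta^*(N)\ge\sigma((1+\varepsilon)N)$.

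For the upper bound, put $\delta=\sigma((1-\varepsilon)N)$ and $t=\lceil1/(2\delta^2)\rceil$. Then $\alpha_0-1\le t\le j$. Take $k$ from Proposition B.1. Since $s(t,k)>\delta$, the definition of $\sigma$ forces $M(t,k)<(1-\varepsilon)N$. For large $\alpha_0$ and then large $m$, every strictly $\delta$-separated design has at most $(1+\varepsilon)M(t,k)<N$ points. Thus $\delta^*(N)\le\delta$.

A pair attaining $\sigma$ has $k\le2t-2$, since lowering a larger $k$ to $2t-2$ increases both $s$ and $M$. For such $k$,
$$\frac{M(t,k)}{M(t,k+1)}=\frac{k+1}{k+1-t}\ge2.$$
For pairs with $k\le4j$ and different $t$, the ratio of the larger value of $M$ to the smaller tends to infinity with $m$. Hence $\sigma$ has at most three jumps in $[X/2,3X]$. For all but $O(\varepsilon X)$ integers $N\in[X,2X-1]$, the interval $[(1-\varepsilon)N,(1+\varepsilon)(N+1)]$ contains no jump. The claimed equalities follow. ∎

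**Proof of Corollary 4.5.** The centroids have size $M(t,k)$ and separation exactly $s(t,k)$, because some two blocks share $t-1$ elements.

If $k=2t-2$, apply Theorem 4.2 with $j=t-1$. If $2t-2\sqrt t\le k<2t-2$, apply Proposition B.1 with $\delta=s(t,k)$. Its least integer is $k+1$, and $M(t,k+1)\le M(t,k)/2$, so the centroids are optimal.

If $k>2t-2$, Rödl's theorem gives a $(t,2t-2)$-packing with more blocks and larger separation. If $k<2t-2\sqrt t$, then $s(t,k)^2<1/(2t)$, and a $(t+1,2t)$-packing does the same. ∎

### B.4 Proof of Theorem 4.6

For $i=\Theta(j)$, both $\log L_i$ and $\log D(i+1,2i)$ are asymptotic to $i\log(m/j)$, by (1). Use the upper bound of Appendix B.2 with $i=\lfloor(1-\varepsilon)j\rfloor$, and block centroids with $i=\lceil(1+\varepsilon)j\rceil$. Letting $\varepsilon\to0$ gives $\delta^*(N)\sim\tau$.

**(Most points are nearly sparse.)** Fix a small $\varepsilon>0$ and put $i=\lfloor(1-\varepsilon)j\rfloor$. Group the points with $\phi_i\le(1-\varepsilon)/(4j)$ by the indices of their $i$ largest coordinates, and by the integers $\lfloor jy_l/\varepsilon\rfloor$ at those indices. The number of groups is at most
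$$\binom mi2^{\,i+j/\varepsilon}=N^{1-\varepsilon+o(1)}.$$
By (2), squared distances within a group are at most $\varepsilon^2/j+(1-\varepsilon)/(2j)$, which is less than $\delta(Y)^2$ for large $m$. So there are $o(N)$ such points.

For every other point, Lemma A.3 gives
$$1-3\varepsilon\le4i\phi_i=1-(1-2ia)^2-4iaR.$$
Thus $2ia=1+O(\sqrt\varepsilon)$, $R=O(\varepsilon)$ and $|S|=2j(1+O(\sqrt\varepsilon))$. The point is within $\ell_1$ distance $O(\sqrt\varepsilon)$ of the centroid of a $2j$-set.

Let $g(y)\le1$ be the sum of the $2j$ largest coordinates of $y$. Since $\varepsilon$ was arbitrary, the average of $g$ over $Y$ tends to $1$.

**(The Wasserstein distance.)** We have $g(y)\le\|y\|/\tau$ and $\mathbb E_{\mathcal U}\|y\|^2=2/(m+1)=o(\tau^2)$. Hence $\mathbb E_{\mathcal U}g\to0$. On $\mathcal T$,
$$|g(y)-g(y')|\le\tfrac12\|y-y'\|_1.$$
It follows that $\mathcal W_1(\mathcal U,\widetilde Y)\ge2-o(1)$, which proves (a).

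**(The generalization gap.)** Fix a smooth $3$-Lipschitz function $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. Put
$$\tilde h(\lambda)=\lambda+\tau\,\chi(\|\lambda\|/\tau)\,\frac{\mathbf 1}{\sqrt m}.$$
This is a smooth normal graph over $\mathcal T$, and its error has the required bounds. The error vanishes wherever $g\ge1/2$, so $\hat{\mathcal R}(\tilde h)=o(\tau^2)$. Under $\mathcal U$, $\|\lambda\|/\tau\to0$ in probability, so $\mathcal R(\tilde h)=(1-o(1))\tau^2$. ∎
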